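# How Much Class Collapse Does a Small Supervised Contrastive Loss Force?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The supervised contrastive loss is minimal exactly when the classes collapse to the vertices of a regular simplex. Training only gets close to this minimum. We determine, up to absolute constants, the least excess loss that is compatible with a within-class variance $v$. In dimension $h$, with $2\le \ell\le h$ positives per anchor, it is the sum of a term that is exponentially small in the inverse temperature and of

$$\frac vh\,\min\Big\{v,\ \ell,\ \sqrt{\ell+\min(v,h^{2/3})}\Big\}.$$

Cross-entropy has no second term of this kind. At low temperature, a small contrastive loss therefore certifies collapse, while a small cross-entropy does not. The formula has five regimes, and we construct matching examples in all of them. In three regimes the examples come from elliptic quadrics over finite fields.

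## 1 Introduction

Graf et al. (2021) proved that the cross-entropy (CE) loss and the supervised contrastive (SC) loss of Khosla et al. (2020) have the same optimal representations. For balanced labels and sufficient dimension, each class shrinks to a point, and the points form a regular simplex. They also measured how close trained networks come to the optimal loss values, and suggested that SC representations may lie closer to the optimal geometry. They note that their theory cannot support this inference, because it says nothing about level sets near the optimum.

We ask how far their theorems extend to these level sets. Suppose that the loss is within $\varepsilon$ of its minimum. How large can the within-class variance be?

**Insight 1 (lower bound).** Spreading out a class has two costs under the SC loss. First, it shortens the class mean. This cost is shared with CE, and it is exponentially small at low temperature. Second, in finite dimension an anchor cannot be equally similar to all of its positives. We bound this cost from below by a function of the variance, the dimension and the number of positives. The bound depends neither on the temperature nor on the sample size.

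**Insight 2 (matching examples).** Each regime of the bound is attained. As the variance $v$ grows, the cost is first quadratic, then linear, then of order $v^{3/2}$, and finally linear again. The dependence on the batch size has a plateau. For large $v$, raising the number of positives from $h^{1/3}$ to $h^{2/3}$ improves the guarantee by only a constant factor, although it improves polynomially on both sides of this interval.

**Overview.** Section 2 fixes the setting and Section 3 states the results. Section 4 covers earlier work, and Section 5 discusses limitations. Complete proofs are in the supplementary material.

## 2 Preliminaries

There are $K\ge2$ classes with $n$ samples each. We put $N=Kn$ and assume $K\le h+1$. A configuration $Z=(z_1,\dots,z_N)$ has labels $y_1,\dots,y_N$ and lies on the sphere of radius $\rho$ in $\mathbb R^h$. Thus $\rho^2$ is the inverse temperature.

For a batch size $b$, we put

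$$\ell=(b-1)/K,$$

which is the typical number of positives of an anchor. We assume $\ell\ge2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

### 2.1 Definitions

**Definition 1 (Within-class variance).** With $\mu_y$ the mean of class $y$,

$$V(Z)=\frac1N\sum_{i}\|z_i-\mu_{y_i}\|^2 .$$

**Definition 2 (Excess SC loss).** Let $\mathcal B$ be the set of all multisets of $b$ indices. For an anchor $i\in B\in\mathcal B$, remove one copy of $i$ from $B$. The remaining elements are *positives* if they have label $y_i$, and *negatives* otherwise. If there are $L\ge1$ positives, the anchor loss is

$$\log\sum_{k\text{ remaining}}e^{\langle z_i,z_k\rangle}-\frac1L\sum_{j\text{ positive}}\langle z_i,z_j\rangle .$$

If $L=0$, it is zero. The loss $\mathcal L_{\rm SC}$ of Graf et al. is the sum over all batches and anchors. Its excess per anchor is

$$\Delta(Z)=\frac{\mathcal L_{\rm SC}(Z)-\min\mathcal L_{\rm SC}}{b\,|\mathcal B|}.$$

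From now on, $L$ is the number of positives of a uniformly random anchor in a uniformly random batch. Put

$$F_L(\delta,u)=\log\big(Le^{\delta}+(b-1-L)e^{u}\big),\qquad u(v)=-\frac{K(\rho^2-v)}{K-1}-\frac v{n+1}.$$

The function $u$ is increasing. In this notation, Theorem 2 of Graf et al. states that

$$\min\mathcal L_{\rm SC}=b|\mathcal B|\;\mathbb E\big[F_L(0,u(0));\,L\ge1\big].$$

**Definition 3 (The two costs).** The *inter-class cost* is

$$I(v)=\mathbb E\big[F_L(0,u(v))-F_L(0,u(0));\,L\ge1\big].$$

The *intra-class cost* is $\Psi_\ell(v)=v\Lambda_\ell(v)/h$, where

$$\Lambda_\ell(v)=\min\Big\{v,\ \ell,\ \sqrt h,\ \sqrt{\ell+\min(v,h^{2/3})}\Big\}.$$

For $\ell\le h$, deleting $\sqrt h$ changes $\Lambda_\ell$ by a factor of at most $\sqrt2$. By Lemma 1(c) in the supplementary material,

$$0\le I(v)\le 2Ke^{-(\rho^2-v)}. \tag{1}$$

## 3 Analysis

### 3.1 Cross-Entropy Loss

The CE loss is the average of $\log\sum_ye^{\langle z_i,w_y\rangle}-\langle z_i,w_{y_i}\rangle$ over all samples. Its exact trade-off with the variance follows from a small change to the proof of Graf et al. We record it as a baseline.

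**Proposition 1 (Cross-entropy).** *If $\|W\|_F\le\sqrt K\,r$, then*

$$\mathcal L_{\rm CE}(Z,W)\ge\log\Big(1+(K-1)\exp\Big(-\frac{K}{K-1}\,r\sqrt{\rho^2-V(Z)}\Big)\Big).$$

*If $h\ge K$ and $n$ is even, equality is attained for every value of $V(Z)$ in $[0,\rho^2]$.*

Take $r=\rho$, so that both losses have the same temperature. For fixed $\varepsilon<1$ and large $\rho$, there are then configurations with CE loss at most $\varepsilon$ and

$$V(Z)=\rho^2-\frac{\log^2(K/\varepsilon)}{\rho^2}. \tag{2}$$

This is almost the largest variance that the sphere allows.

### 3.2 Supervised Contrastive Loss

**Theorem 1 (Lower bound).** *There is an absolute constant $c>0$ such that, if $\rho^2\ge\log K$, every configuration satisfies*

$$\Delta(Z)\ \ge\ \max\big\{I(V(Z)),\ c\,\Psi_\ell(V(Z))\big\}.$$

**Theorem 2 (Matching examples).** *There is an absolute constant $C$ with the following property. Let $h\ge 2K$, $\ell\le h$ and $0\le v\le(\rho^2-\log K)/2$. Then there is an integer $n_0\le h^2$ such that, whenever $n_0$ divides $n$, some configuration satisfies*

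$$V(Z)=v,\qquad \Delta(Z)\le I(v)+C\,\Psi_\ell(v).$$

Under these hypotheses, the least excess loss at variance $v$ therefore has order $I(v)+\Psi_\ell(v)$. The table lists the regimes for $\ell\le h^{2/3}$. For $h^{2/3}\le\ell\le h$, its second row extends to all $v\ge\sqrt\ell$.

| Range | Order of $\Psi_\ell(v)$ | Shape of a class in our example |
|---|---|---|
| $v\le\sqrt\ell$ | $v^2/h$ | dual BCH code (cross-polytope if $v\le1$) |
| $\sqrt\ell\le v\le\ell$ | $v\sqrt\ell/h$ | quadric codes |
| $\ell\le v\le\min(\ell^2,h^{2/3})$ | $v^{3/2}/h$ | quadric codes |
| $v\ge\ell^2$ and $\ell\le h^{1/3}$ | $v\ell/h$ | cross-polytope |
| $v\ge h^{2/3}$ and $\ell\ge h^{1/3}$ | $v/h^{2/3}$ | quadric codes |

**Corollary 1 (Sublevel sets).** *Let $\varepsilon>0$ and $v_\varepsilon=\Psi_\ell^{-1}(\varepsilon)$.*

1. *If $\rho^2\ge\log K$, then $\Delta(Z)\le\varepsilon$ implies $V(Z)\lesssim v_\varepsilon$.*
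2. *Suppose that $h\ge2K$, $\ell\le h$ and $\rho^2\ge2v_\varepsilon+\log K+\log_+(4/\varepsilon)$. Then, for some $n\le h^2$, there is a configuration with $\Delta(Z)\le\varepsilon$ and $V(Z)\gtrsim v_\varepsilon$.*

Since $v_\varepsilon$ does not depend on $\rho$, the relative variance $V/\rho^2$ tends to zero uniformly on an SC sublevel set as the temperature decreases. By (2), it can tend to one on a CE sublevel set.

**Remark 1.** The dimension cannot be removed from Theorem 1. For fixed $v$ and $\ell$, we have $\Psi_\ell(v)\to0$ as $h\to\infty$. The examples of Theorem 2 then satisfy $\Delta(Z)-I(v)\to0$.

**Remark 2.** The simplex arrangement of the class means has no comparable stability. For $h\ge K$ and large $\rho$, collapse the classes to points of the sphere at mutual distance $\delta=\sqrt{2\log(2K/\varepsilon)}$. As in (1), $\Delta(Z)\le2Ke^{-\delta^2/2}=\varepsilon$. Yet all angles between classes tend to zero as $\rho\to\infty$.

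**Proof idea for Theorems 1 and 2.** The centered Gram matrix of a class has rank at most $h$, so its entries must fluctuate. The loss treats the two signs differently. An unusually dissimilar positive is averaged with the other positives, whereas an unusually similar one dominates the logarithm. A cheap class should therefore put its fluctuations into rare negative entries.

Two cubic inequalities limit this strategy. The entrywise cube of a Gram matrix has nonnegative mean, which produces the term $\sqrt\ell$. The matrix cube of an entrywise nonnegative matrix has nonnegative trace, which produces $\sqrt v$ and $h^{1/3}$. Quadric codes have rare negative inner products and much smaller positive ones. Their orthogonal sums and quotients meet both bounds.

## 4 Related work

The closest work is Graf et al. (2021). We use their loss, and our first step is their application of Jensen's inequality, with the gap among the positives retained. Later papers describe exact minimizers with nonnegative features (Kini et al., 2023) and with imbalanced classes (Nguyen et al., 2026; Vock et al., 2026). Behnia and Thrampoulidis (2024) study local minima through a convex relaxation in the Gram matrix. That relaxation discards the rank, so by Remark 1 it cannot detect $\Psi_\ell$.

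For near-minimizers, Pan and Cao (2023) prove approximate collapse under CE with batch normalization and weight decay. Wang et al. (2026) obtain approximate collapse for near-minimizers of supervised losses induced by InfoNCE. We know of no earlier result that determines the variance allowed by an SC sublevel set as a function of dimension and batch size.

The two cubic inequalities are borrowed ideas. They underlie the lower bounds on the second eigenvalue of dense regular graphs due to Balla, to Ihringer, and to Räty, Sudakov and Tomon; see Balla et al. (2023). A threshold with exponent $1/3$ also appears for binary codes just beyond the Plotkin range (Tietäväinen, 1980). The quadric codes (see Calderbank and Kantor, 1986) and dual BCH codes are classical. Our contribution is to adapt these tools to the logarithmic loss, for arbitrary weighted point sets, and to obtain matching bounds across all five regimes.

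## 5 Discussion

The two losses have the same minimizing representations, but different sublevel sets. At low temperature, a small SC excess certifies class collapse, and a small CE excess does not. A small SC excess still does not certify the simplex arrangement.

These are worst-case statements about configurations, and they do not predict which point of a sublevel set training reaches. The constants are not optimized and are not meant to give numerical certificates. We prove sharpness only in the range of Theorem 2. In particular, we do not settle very small classes, $\ell>h$, or variances above $(\rho^2-\log K)/2$.

---

# Supplementary Material

## S1 Proofs for Section 3.2

### S1.1 Definitions

Let $\nu$ be a finitely supported probability measure on the sphere, and let $z,z_1',\dots,z_l'$ be independent samples from $\nu$. The *Jensen gap* of $\nu$ is

$$J_l(\nu)=\mathbb E\Big[\log\Big(\frac1l\sum_je^{\langle z,z'_j\rangle}\Big)-\frac1l\sum_j\langle z,z'_j\rangle\Big].$$

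Put $H(x)=\min(x^2,|x|)$ and $\phi(x)=\log\cosh(x/2)$. The function $\phi$ is convex, $H\le9\phi$, and $H(x+x')\le4H(x)+4H(x')$.

Put $d=h-K+1$. For a finite set $\mathcal C$ of unit vectors in $\mathbb R^d$, let $s$ be the inner product of two independent uniform elements, and let $s^\circ=s\,\mathbf 1_{s<1}$. We call $\mathcal C$ a *code* if its elements sum to zero and $\mathbb Es^2\le8/h$.

### S1.2 Proof of Theorem 1

We give the main steps here and prove the lemmas in S1.4. Write $V=V(Z)$, and condition on a value $L\ge1$.

**(Step 1)** Let $\bar s_+$ and $\bar s_-$ be the average inner products of the anchor with its positives and its negatives. Put

$$D=\log\Big(\frac1L\sum_{j\text{ positive}}e^{\langle z_i,z_j\rangle}\Big)-\bar s_+\ \ge0,\qquad\delta_L=\mathbb E[D\mid L].$$

By Jensen's inequality over the negatives, the anchor loss is at least $F_L(D,\bar s_--\bar s_+)$. If there are no negatives, the second argument is irrelevant.

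**(Step 2)** We have $\frac1K\sum_y\|\mu_y\|^2=\rho^2-V$. Lemma 1(b) and $\|\sum_y\mu_y\|^2\ge0$ give

$$\mathbb E[\bar s_+\mid L]=\rho^2-\frac{n}{n+1}V,\qquad \mathbb E[\bar s_-\mid L]\ge-\frac{\rho^2-V}{K-1}.$$

Hence $\mathbb E[\bar s_--\bar s_+\mid L]\ge u(V)$. Since $F_L$ is convex and nondecreasing in each argument,

$$\Delta(Z)\ge\mathbb E\big[F_L(\delta_L,u(V))-F_L(0,u(0));\,L\ge1\big]. \tag{3}$$

As $\delta_L\ge0$, this proves $\Delta(Z)\ge I(V)$.

**(Step 3)** By Lemma 1(b), $\delta_L=\mathbb EJ_L(\nu)$, where $\nu$ is a randomly reweighted, uniformly chosen class. The variance $T$ of $\nu$ is half the expected squared distance between two samples from $\nu$. Thus $\mathbb ET=nV/(n+1)\ge V/2$.

The function $\Lambda_L$ is nondecreasing, and $\Lambda_L(V/4)\ge\Lambda_L(V)/4$. For $L\ge2$, Lemma 3 therefore gives

$$\delta_L\gtrsim\mathbb E\Psi_L(T)\ge\frac{\Lambda_L(V/4)}h\,\mathbb E[T;\,T\ge V/4]\ge\frac{\Psi_L(V)}{16}.$$

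**(Step 4)** We have $u(V)\ge u(0)$ and $(b-1)e^{u(0)}\le\ell$. By convexity in $\delta$, the integrand in (3) is at least $\delta_LL/(L+\ell)$.

By Lemma 1(c), the event $L>\ell/2$ has probability at least $1/8$. On this event, $L\ge2$, $L/(L+\ell)\ge1/3$ and $\Psi_L\ge\Psi_\ell/2$. Hence $\Delta(Z)\gtrsim\Psi_\ell(V)$. ∎

### S1.3 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Note that $d>h/2$. Write $\mathbb R^h=\mathbb R^{K-1}\oplus\mathbb R^d$. Let $\mu_1,\dots,\mu_K$ be a centered regular simplex of radius $\sqrt{\rho^2-v}$ in the first summand.

Given a code $\mathcal C$, let class $y$ consist of equally many copies of each point $\mu_y+\sqrt v\,\xi$, for $\xi\in\mathcal C$. Then $V(Z)=v$, and we take $n_0=|\mathcal C|$. Every code used below has at most $h^2$ elements.

For $v\le1$, Lemma 4 applied to the cross-polytope proves the theorem. Let $v>1$, so that $\Psi_\ell(v)\ge1/h$. By Lemma 4, it suffices to find a code with

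$$\operatorname{cost}(\mathcal C):=\frac{v\ell}{|\mathcal C|}+\log_+\mathbb Ee^{vs^\circ}\lesssim\frac vh\min\{\ell,v,\sigma\},\qquad \sigma=\sqrt{\ell+\min(v,h^{2/3})}.$$

We give one code for each term of the minimum.

**(Step 1)** The cross-polytope $\{\pm e_1,\dots,\pm e_d\}$ has $s^\circ\le0$, so its cost is $v\ell/(2d)$. This also settles $d<8$, where $h$ and $\ell$ are bounded. Assume $d\ge8$ from now on.

**(Step 2)** Let $q$ be the largest power of two with $q\le d$, and take the set from Lemma 5(a). It is a code with $|\mathcal C|\gtrsim h^2$, $|s^\circ|\lesssim h^{-1/2}$ and $\mathbb Es^\circ\le0$. By Hoeffding's lemma and $\ell\le h$, its cost is $\lesssim v/h+v^2/h\lesssim v^2/h$.

**(Step 3)** Let $q$ be the largest power of two with $q\le\max(2,\sigma/4)$. Since $1\le\sigma\le\sqrt{2h}$, we have

$$\sigma/8\le q\le2\sigma,\qquad 2q^2\le d.$$

*Case $q^3>d$.* Let $k$ be the least power of two with $q^3/k\le d$. Then $k\le q/2$ and $k<2q^3/d$. The set from Lemma 5(b) has $\mathbb Es^2\le4/d$, so it is a code. It satisfies

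$$dq/2\le|\mathcal C|\le dq,\qquad s^\circ\le4q/d.$$

Its cost is $\lesssim(v/h)(\ell/q+q)\lesssim v\sigma/h$.

*Case $q^3\le d$.* Take the set from Lemma 5(b) with $k=1$, and place $m=\lfloor d/q^3\rfloor$ copies in mutually orthogonal subspaces. The union has $\mathbb Es^2\le4/d$, so it is a code. It satisfies

$$dq/2\le|\mathcal C|\le dq,\qquad s^\circ\le2/q^2,\qquad\Pr(s^\circ>0)\le1/m\le2q^3/d.$$

The first term of its cost is again $\lesssim v\sigma/h$. If $v\le h^{2/3}$, then $v\le\sigma^2\lesssim q^2$, and

$$\log_+\mathbb Ee^{vs^\circ}\le\frac{e^{2v/q^2}-1}{m}\lesssim\frac{vq}h .$$

If $v>h^{2/3}$, then $q^3\gtrsim h$, and $\log_+\mathbb Ee^{vs^\circ}\le2v/q^2\lesssim vq/h$. Either way, the cost is $\lesssim v\sigma/h$. ∎

*Proof of Corollary 1.* The function $\Psi_\ell$ is an increasing bijection of $[0,\infty)$, and $\Psi_\ell(av)\le a\Psi_\ell(v)$ for $0\le a\le1$. Part 1 therefore follows from Theorem 1. For part 2, apply Theorem 2 with $v=\min\{1,1/(2C)\}\,v_\varepsilon$. Then $C\Psi_\ell(v)\le\varepsilon/2$, and $I(v)\le\varepsilon/2$ by (1). ∎

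### S1.4 Technical lemmas

**Lemma 1 (Sampling).** *Draw $\omega$ uniformly from the probability simplex on $[N]$. Then draw $i_1,\dots,i_b$ independently from $\omega$, and take $i_1$ as the anchor.*

*(a) This gives a uniform anchor in a uniform batch from $\mathcal B$.*

*(b) Given the labels in the batch, the weights renormalized within each class are independent and uniform on their simplices, and the indices are sampled independently from these weights. In particular:*

- *The anchor and a given negative are independent and uniform in their classes.*
- *A given positive copies the anchor with probability $1/(n+1)$, and is otherwise an independent uniform member of its class.*

*Given $L$, the law of the labels is invariant under permutations of the classes.*

*(c) $\mathbb EL\le2\ell$, $\ \Pr(L>\ell/2)\ge1/8$, and $\mathbb E[b/L;\,L\ge1]\le2K$.*

*Proof.* By the Dirichlet integral, every multiset has probability $b!\,(N-1)!/(N+b-1)!$. Together with exchangeability, this gives (a).

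For (b), write $\omega$ as a normalized vector of independent exponential variables. The proportions within the classes are independent of each other and of the class totals. The labels depend only on the totals. Two draws from one class equal $(i,j)$ with probability $(1+\mathbf 1_{i=j})/(n(n+1))$, which is the stated mixture. The invariance holds because the classes have equal size.

For (c), the total weight $w$ of the anchor's class has law $\mathrm{Beta}(n+1,N-n)$. Given $w$, the variable $L$ is $\mathrm{Binomial}(b-1,w)$. We have

$$\frac1K\le\mathbb Ew\le\frac2K,\qquad \mathbb Ew^2\le\frac32(\mathbb Ew)^2,\qquad\mathbb E\frac1w=K.$$

Hence $2\le\ell\le\mathbb EL\le2\ell$ and $\mathbb EL^2\le\mathbb EL+\frac32(\mathbb EL)^2\le2(\mathbb EL)^2$. The Paley–Zygmund inequality gives the probability bound. Finally, $1/L\le2/(L+1)$ for $L\ge1$, and $\mathbb E[1/(L+1)\mid w]\le1/(bw)$. ∎

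**Lemma 2 (Tails).** *Let $X,X_1,\dots,X_l$ be independent copies of a bounded variable with mean zero, where $l\ge2$. Put $J=\mathbb E\log(\frac1l\sum_je^{X_j})$. Then $\mathbb E\phi(X)\le J$, and*

$$\mathbb E(X-1-20J-\log m)_+\le\frac{20J}m\qquad(m=1,\dots,l).$$

*Proof.* Put $S_m=\log(\frac1m\sum_{j\le m}e^{X_j})$. Averaging over the $m$-element subsets of $[l]$ and using concavity of the logarithm gives $\mathbb ES_m\le J$. In particular, by Jensen's inequality in $X_2$,

$$J\ge\mathbb ES_2=\mathbb E\phi(X_1-X_2)\ge\mathbb E\phi(X).$$

Let $\bar X$ be the average of $X_1,\dots,X_m$. Since $S_m\ge\bar X$,

$$\mathbb E(S_m-1)_+\le\mathbb E(S_m-\bar X)+\mathbb E(\bar X-1)_+\le J+\mathbb E(X-1)_+\le10J .$$

The last step uses $(x-1)_+\le H(x)\le9\phi(x)$.

Put $p(y)=\Pr(X>y)$. We have $S_m\ge\max_{j\le m}X_j-\log m$ and $\Pr(\max_{j\le m}X_j>y)\ge\frac12\min(1,mp(y))$. Therefore

$$\int_{1+\log m}^\infty\min(1,mp(y))\,dy\le20J .$$

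Since $p$ is nonincreasing, $mp(y)<1$ for all $y>1+\log m+20J$. Restricting the integral to these $y$ proves the claim. ∎

**Lemma 3 (One class).** *If $\nu$ has variance $t$ and $l\ge2$, then $J_l(\nu)\gtrsim\Psi_l(t)$.*

*Proof.* We may assume $t>0$. Put $\varepsilon=J_l(\nu)$ and let $\mu$ be the mean of $\nu$. For points $z,z'$, write $x=z-\mu$ and $x'=z'-\mu$, and define

$$X(z,z')=\langle z,x'\rangle,\qquad g(z')=\langle\mu,x'\rangle,\qquad\Gamma(z,z')=\langle x,x'\rangle=X(z,z')-g(z').$$

Let $J(z)$ be the quantity in Lemma 2 for the variable $X(z,\cdot)$. Then $J(z)\ge0$ and $\mathbb EJ(z)=\varepsilon$.

**(i) Restriction to typical points.** Since $g(z')=\mathbb E_zX(z,z')$, Jensen's inequality and Lemma 2 give $\mathbb EH(g)\le9\varepsilon$. By Markov's inequality, the set

$$G=\{z\in\operatorname{supp}\nu:\ J(z)\le4\varepsilon,\ H(g(z))\le36\varepsilon\}$$

has measure at least $1/2$.

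If $H(t/4)\le36\varepsilon$, we are done, because $\Psi_l(t)\le H(t)\le16H(t/4)$. Otherwise $|g|<t/4$ on $G$. Since $\nu$ lies on a sphere, $\|x\|^2=t-2g(z)$. Thus

$$t/2\le\|x\|^2\le3t/2\quad\text{on }G.$$

From now on, expectations refer to $\nu$ conditioned on $G$. This at most doubles the mean of a nonnegative function of one point. Put $\theta=2+116\varepsilon$. As $|g|\le1+36\varepsilon$ on $G$, Lemma 2 gives, for every $z\in G$ and $m=1,\dots,l$,

$$\mathbb E_{z'}H(\Gamma)\lesssim\varepsilon,\qquad\mathbb E_{z'}(\Gamma-\theta-\log m)_+\lesssim\varepsilon/m . \tag{4}$$

We regard symmetric kernels on $G\times G$ as operators on the finite-dimensional space $L^2(G)$, and write $\|\cdot\|_p$ for Schatten norms. The operator $\Gamma$ is positive semidefinite, has rank at most $h$, and has trace at least $t/2$. Its kernel satisfies $|\Gamma|\le3t/2$.

**(ii) Splitting the kernel.** Define, entrywise,

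$$P=(\Gamma-\theta-\log l)_+,\qquad M=(-\Gamma-1)_+,\qquad R=\Gamma-P+M .$$

Thus $R$ is $\Gamma$ clipped to $[-1,\theta+\log l]$. By (4), for every $z\in G$,

$$\mathbb E_{z'}M\lesssim\varepsilon,\qquad\mathbb E_{z'}P\lesssim\varepsilon/l . \tag{5}$$

We claim that, for $k=2,3$,

$$\mathbb EP^k\lesssim t^{k-1}\varepsilon/l,\qquad\mathbb E|R|^k\lesssim\theta^{k-1}\varepsilon . \tag{6}$$

The first bound follows from (5) and $P\le3t/2$.

For the second, put $U=\min\{(\Gamma-\theta)_+,\log l\}$, so that $|R|\le\min(|\Gamma|,\theta)+U$. The first summand is controlled by (4), since $\min(|\Gamma|,\theta)^k\le\theta^{k-1}H(\Gamma)$. For $0\le a\le\log l$, taking $m=\lfloor e^a\rfloor$ in (4) gives $\mathbb E(U-a)_+\lesssim\varepsilon e^{-a}$. Hence

$$\mathbb EU^k=k(k-1)\int_0^{\log l}a^{k-2}\,\mathbb E(U-a)_+\,da\lesssim\varepsilon ,$$

which proves (6).

**(iii) The entrywise cube.** We have $\mathbb E[\Gamma(z,z')^3]=\|\mathbb Ex^{\otimes3}\|^2\ge0$. Together with (6), this gives

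$$\mathbb EM^3\le\mathbb E(-\Gamma)_+^3\le\mathbb E\Gamma_+^3\le\mathbb E(|R|+P)^3\lesssim\varepsilon(\theta^2+t^2/l).$$

By Cauchy–Schwarz and (5),

$$\mathbb EM^2\le(\mathbb EM\cdot\mathbb EM^3)^{1/2}\lesssim\varepsilon(\theta+t/\sqrt l).$$

The rank and trace of $\Gamma$ now yield

$$\frac{t^2}{4h}\le\|\Gamma\|_2^2\lesssim\mathbb ER^2+\mathbb EP^2+\mathbb EM^2\lesssim\varepsilon\Big(\theta+\frac t{\sqrt l}\Big).$$

Since $\theta\lesssim\max(1,\varepsilon)$, we obtain

$$\varepsilon\gtrsim\frac th\min\{t,\sqrt h,\sqrt l\}. \tag{7}$$

**(iv) The operator cube.** The operator norm of a nonnegative symmetric kernel is at most its largest row mean. So (5) and (6) give

$$\|M\|_\infty\lesssim\varepsilon,\qquad\|P\|_\infty\lesssim\varepsilon/l,\qquad\|P\|_3^3\le\|P\|_\infty\|P\|_2^2\lesssim t\varepsilon^2/l^2 .$$

Put $A=M-P=R-\Gamma$. A superscript $+$ will denote the spectral positive part. Since $A\preceq R$, each ordered eigenvalue of $A$ is at most the corresponding eigenvalue of $R$. Therefore

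$$\|A^+\|_3^3\le\|A\|_\infty\|R\|_2^2\lesssim\theta\varepsilon^2 .$$

Similarly, $M\preceq A^++P$ implies $\|M^+\|_3\le\|A^+\|_3+\|P\|_3$.

The kernel $M$ is nonnegative, so its operator cube has nonnegative trace. This means that $\|M\|_3^3\le2\|M^+\|_3^3$. Combining these estimates,

$$\|A\|_3\le\|M\|_3+\|P\|_3\lesssim\big(\theta\varepsilon^2+t\varepsilon^2/l^2\big)^{1/3}.$$

Let $\Pi$ be the orthogonal projection onto the range of $\Gamma$. By Hölder's inequality for Schatten norms,

$$\frac t2\le\operatorname{tr}\Gamma=\operatorname{tr}\Pi R-\operatorname{tr}\Pi A\le h^{1/2}\|R\|_2+h^{2/3}\|A\|_3 .$$

So at least one of the following holds:

$$t^2\lesssim h\theta\varepsilon,\qquad t^3\lesssim h^2\theta\varepsilon^2,\qquad t^2\lesssim h^2\varepsilon^2/l^2 .$$

Using $\theta\lesssim\max(1,\varepsilon)$ again, we obtain

$$\varepsilon\gtrsim\frac th\min\{t,\sqrt t,h^{1/3},l\}. \tag{8}$$

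Finally, $\sqrt{l+\min(t,h^{2/3})}\le\sqrt2\max\{\sqrt l,\min(\sqrt t,h^{1/3})\}$. The larger of the bounds (7) and (8) is therefore $\gtrsim\Psi_l(t)$. ∎

**Remark 3.** The asymmetry of the quadric codes is needed. Suppose that $\nu$ is symmetric about its mean. Then $g=(t-\|x\|^2)/2$ is both odd and even in $x$, so it vanishes, and $G$ is symmetric. By (6),

$$\frac{t^2}{4h}\le\mathbb E\Gamma^2=2\,\mathbb E\Gamma_+^2\lesssim\varepsilon(\theta+t/l).$$

Hence $J_l(\nu)\gtrsim(t/h)\min\{t,l,\sqrt h\}$. For $l\asymp\sqrt h$ and $t\ge h^{2/3}$, this exceeds $\Psi_l(t)$ by a factor of order $h^{1/6}$.

**Lemma 4 (Cost of a code).** *Let $2v\le\rho^2-\log K$. The configuration built from a code $\mathcal C$ in S1.3 satisfies*

$$\Delta(Z)-I(v)\lesssim\begin{cases}v^2/h,&v\le1,\\[2pt] 1/h+v\ell/|\mathcal C|+\log_+\mathbb Ee^{vs^\circ},&v>1.\end{cases}$$

*Proof.* Condition on a value $L\ge1$. Let $s_j$ be the inner product of the code vectors of the anchor and of batch element $j$. By Lemma 1(b), $s_j$ has the law of $s$ for a negative. For a positive, it equals $1$ with probability $1/(n+1)$ and otherwise has the law of $s$.

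Put $a=v/(n+1)$. The anchor loss is

$$\log\Big(\sum_{j\text{ positive}}e^{vs_j}+e^{u(v)+a}\sum_{j\text{ negative}}e^{vs_j}\Big)-\frac vL\sum_{j\text{ positive}}s_j ,$$

and the subtracted term has mean $a$.

For positives, put $\tilde s_j=s_j$ if $v\le1$, and $\tilde s_j=s_j\mathbf 1_{s_j<1}$ if $v>1$. Replacing $s_j$ by $\tilde s_j$ inside the logarithm lowers it by at most $v$. It changes only if $v>1$ and some positive has $s_j=1$. Since $n\ge|\mathcal C|$, that event has probability at most $2L/|\mathcal C|$.

Let $\alpha=\mathbb Ee^{v\tilde s_j-a}$ for a positive, and let $\beta=\mathbb Ee^{vs}\ge1$. By Jensen's inequality, the conditional mean of the anchor loss is at most

$$\mathbf 1_{v>1}\frac{2vL}{|\mathcal C|}+\log\big(L\alpha+(b-1-L)e^{u(v)}\beta\big).$$

The logarithm equals $F_L(0,u(v))+\log((1-w)\alpha+w\beta)$ for a weight $w\in[0,1]$ with

$$w\le\frac bLe^{u(v)}\le\frac{b}{KL}e^{-v}.$$

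Moreover,

$$\log((1-w)\alpha+w\beta)\le\log_+\alpha+w(\beta-1).$$

As $|s|\le1$ and $\mathbb Es=0$, the exponential series gives $\beta-1\le(e^v-1-v)\,\mathbb Es^2$. Averaging over $L$ with Lemma 1(c), we find

$$\Delta(Z)-I(v)\le\mathbf 1_{v>1}\frac{4v\ell}{|\mathcal C|}+\log_+\alpha+\frac{16}h\min(v^2,1).$$

If $v>1$, then $\alpha\le\max(1,\mathbb Ee^{vs^\circ})$, and the claim follows.

If $v\le1$, the variable $vs_j-a$ has mean zero and is at most $1$. Using $e^x\le1+x+x^2$ for $x\le1$, and $1/n\le1/|\mathcal C|\le\mathbb Es^2$, we get

$$\alpha\le1+v^2\,\mathbb Es_j^2\le1+2v^2\,\mathbb Es^2\le1+16v^2/h .\qquad∎$$

**Lemma 5 (Two families).** *Let $q\ge2$ be a power of two. Sets $\mathcal C$ of unit vectors in $\mathbb R^{d'}$ with zero sum and $\mathbb Es^2=1/d'$ exist with the following parameters.*

*(a) For $q\ge8$:*

$$d'=q-1,\qquad|\mathcal C|=q^2,\qquad|s^\circ|\le\frac{2\sqrt q+1}{q-1}.$$

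*(b) For every power of two $k$ with $1\le k\le q/2$:*

$$\frac{q^3}{2k}\le d'\le\frac{q^3}k,\qquad|\mathcal C|=\frac{q^4}k,\qquad s^\circ\le\frac{2k}{q^2}.$$

*Proof.* Let $\mathcal D$ be a set of $d'$ distinct nontrivial characters of an elementary abelian $2$-group. For each group element $g$, put

$$\xi_g=(\chi(g))_{\chi\in\mathcal D}/\sqrt{d'}.$$

These are unit vectors with $\langle\xi_g,\xi_{g'}\rangle=\frac1{d'}\sum_{\chi\in\mathcal D}\chi(g+g')$. By orthogonality of characters, they sum to zero and $\mathbb Es^2=1/d'$. In both cases below, the inner product is less than $1$ for $g\ne g'$, so the vectors are distinct. Write $\operatorname{Tr}$ for the trace from $\mathbb F_q$ to $\mathbb F_2$.

(a) On $\mathbb F_q^2$, take the characters $g\mapsto(-1)^{\operatorname{Tr}(g_1x+g_2x^3)}$ for $x\ne0$. The Weil–Carlitz–Uchiyama bound (see MacWilliams and Sloane, 1977) states that

$$\Big|\sum_{x\in\mathbb F_q}(-1)^{\operatorname{Tr}(g_1x+g_2x^3)}\Big|\le2\sqrt q\qquad(g\neq0).$$

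Removing the term $x=0$ proves (a).

(b) An elliptic quadric in the projective space $\mathrm{PG}(3,q)$ has $q^2+1$ points, and every plane contains either $1$ or $q+1$ of them (see Calderbank and Kantor, 1986). Let $E\subset\mathbb F_q^4$ consist of the $(q^2+1)(q-1)$ nonzero vectors representing these points. Put

$$\chi_x(g)=(-1)^{\operatorname{Tr}(x\cdot g)},\qquad f(g)=\sum_{x\in E}\chi_x(g).$$

For $g\ne0$, a point of the quadric contributes $q-1$ to $f(g)$ if it lies in the plane $x\cdot g=0$, and $-1$ otherwise. Therefore

$$f(g)\in\{q-1,\ -(q^2-q+1)\}\qquad(g\ne0).$$

Choose any additive subgroup $\mathcal U\subset\mathbb F_q^4$ of order $k$. Let $\mathcal D$ consist of the characters $\chi_x$, $x\in E$, that are trivial on $\mathcal U$. They are distinct nontrivial characters of $\mathbb F_q^4/\mathcal U$, and

$$\sum_{\chi\in\mathcal D}\chi(g)=\frac1k\sum_{g'\in \mathcal U}f(g+g'). \tag{9}$$

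At $g=0$, since $k\le q/2$, this gives

$$\frac{q^3}2\le|E|-(k-1)q^2\le kd'\le|E|+(k-1)(q-1)\le q^3 .$$

For $g\notin \mathcal U$, the right side of (9) is at most $q-1$. Distinct cosets thus give inner products at most $(q-1)/d'\le2k/q^2<1$. ∎

## S2 Proofs for Section 3.1

*Proof of Proposition 1.* Let $\bar w$ be the mean of the classifier weights. Following Graf et al., apply Jensen's inequality first over the incorrect labels and then over the samples. This gives

$$\mathcal L_{\rm CE}\ge\log\big(1+(K-1)e^{S}\big),\qquad S=-\frac1{K-1}\sum_y\langle\mu_y,w_y-\bar w\rangle .$$

We have $\sum_y\|\mu_y\|^2=K(\rho^2-V(Z))$ and $\sum_y\|w_y-\bar w\|^2\le Kr^2$. The Cauchy–Schwarz inequality proves the bound.

For equality, let $\zeta_1,\dots,\zeta_K$ be a centered regular simplex of unit vectors, and let $e$ be a unit vector orthogonal to it. Put $w_y=r\zeta_y$, and split class $y$ equally between the two points $\sqrt{\rho^2-v}\,\zeta_y\pm\sqrt v\,e$. Then $V(Z)=v$, and every incorrect logit lies exactly $\frac K{K-1}r\sqrt{\rho^2-v}$ below the correct one. ∎
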